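# A CRITICAL THRESHOLD FOR DYNAMIC SCREENING OF NESTED BINARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic screening explores a hierarchy of binary features from the top, and abandons a branch once its empirical distance correlation with a binary response falls below a threshold. We ask how low this threshold can be before the search begins to follow noise. We study thresholds $t/\sqrt n$ with $t$ fixed. Categories are nested and have boundedly many subcategories, whose shares are bounded away from 0 and 1, as is the response rate. Features observed fewer than a fixed number of times are dropped. For every such hierarchy and every sample size, we determine up to constant factors the expected number of features selected in an uninformative branch. When a pure noise branch repeats one splitting pattern indefinitely, this number is bounded, logarithmic in $n$, or polynomial in $n$, according as $t$ is above, at, or below a critical value. Among patterns whose subcategories cover their parent, the critical value is smallest for two equal halves, where it lies between 1.45 and 1.63. For repeated partitions into $d$ equal parts, uncorrected 5% tests give a bounded expected number of false positives exactly when $d\le 8$, whereas independent tests would allow $d\le 19$.

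*Keywords and phrases:* sure screening, hierarchical data, distance correlation, phase transition.

## 1. Introduction

We study the choice of threshold in the dynamic distance correlation (DDC) algorithm of Fan, Liao, Ryzhov and Zhang (2023). This algorithm accepts a binary feature if its empirical distance correlation with the response is at least $K_n$, and examines the children of accepted features only. In many of its intended applications the features are *nested*: an observation that belongs to a subcategory also belongs to the parent category. Two situations are typical:

1. *Disjoint subcategories.* A donor lives in one five-digit zip code, which lies in one three-digit block.
2. *Overlapping subcategories.* A user may visit several pages on a topic, and is assigned to the topic if at least one visit occurs.

The existing guarantee for DDC uses a threshold with $\sqrt nK_n>7\sqrt{2\log(p\vee n)}$, where $p$ is the number of features. At the sample size of the original case study, this requires a $z$-score above 34. In practice $K_n$ is tuned, so it is natural to ask how far it can be lowered.

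A simple calculation suggests an answer. If each category has $d$ children and an irrelevant feature passes with probability $\alpha$, then false positives should die out when $d\alpha<1$. For nested data, this calculation is wrong. A subcategory is tested on some of the same observations that caused its parent to pass, so it inherits part of the parent's spurious correlation.

This paper gives the correct answer for thresholds $K_n=t/\sqrt n$, under the bounds on shares, response rate and minimum counts stated in Section 3. First, for any shape of hierarchy, we show that the expected number of selections in an uninformative branch is within constant factors of an explicit Gaussian quantity (Theorem 5.1). The constants do not depend on $n$, $p$ or the depth.

Second, for branches that repeat one splitting pattern indefinitely, we find a critical value $t_c$ and the order of growth above, at and below it (Theorem 5.3). The value depends only on the shares of the subcategories, and not on how they overlap. We also bound $t_c$ in closed form and find the covering pattern that minimizes it (Theorem 5.4).

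The resulting constants are small. For repeated halving, $t=1.63$ keeps the expected number of false positives in a noise branch bounded, however deep the branch is. On the other hand, for an unending decimal code whose digits all have shares bounded below, $t=1.96$ gives polynomial growth in $n$, although $d\alpha$ is only $1/2$.

## 2. Literature Review

Sure independence screening was introduced by Fan and Lv (2008), and was combined with the distance correlation of Székely, Rizzo and Bakirov (2007) by Li, Zhong and Zhu (2012). Bounds on the size of the selected model, such as that of Fan and Song (2010), take the threshold above the largest of $p$ estimation errors. Fan et al. (2023) do the same for DDC. Fixed normal quantiles were used by Zhao and Li (2012), but without a hierarchy they admit a fixed fraction of all irrelevant features.

In hierarchical testing, Yekutieli (2008) controls false discovery rates by assuming that a test is independent of its ancestors. Meinshausen (2008), Lynch and Guo (2016) and Bogomolov et al. (2021) allow forms of dependence, and adjust the test levels along the tree. It is also known that top-down search can replace $\log p$ by the logarithm of the sparsity; see Soni and Haupt (2014) for adaptive sensing. That argument uses a union bound to keep the search out of irrelevant branches, whereas we describe what happens after it enters one.

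The closest statistical work is Bowers, Kim and Chen (2026), which asks when unadjusted top-down tests on nested blocks control the familywise error rate. Its correction notice explains that its bounds need each test to remain valid given the rejection of its ancestors, and leaves this property open for its randomization tests. We consider a different test and error measure, and quantify the effect of this conditioning in our setting.

Several of our tools come from probability. Sznitman (2016) characterized the critical level of the Gaussian free field on a regular tree by the norm of a truncated Gaussian operator, and used the associated eigenfunction martingale. Abächerli and Černý (2020) and Černý and Locher (2023) developed this theory, and Aurzada, Mukherjee and Zeitouni (2021) treat related persistence exponents. We borrow this spectral approach. The link between normalized sums and Ornstein–Uhlenbeck exit problems goes back to Breiman (1967). Correcting a Gaussian harmonic function so that it serves a random walk is also an established device; see Denisov et al. (2025).

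Those results concern Gaussian fields or a single chain or walk. What is new here is a uniform comparison for empirical correlations on an arbitrary nested hierarchy, the resulting growth rates for DDC, and the closed-form and extremal properties of its critical value.

## 3. Data and Model

We observe $n$ independent copies of a binary response $Y$ and binary features $X_j$, with values $Y_i$ and $X_{ij}$. The features form a hierarchy, which may be infinite. We write $\mathcal P(j)$, $\mathcal C(j)$ and $\mathcal D(j)$ for the parent, children and descendants of $j$. For the next assumption only, the top layer is regarded as the children of a constant feature equal to 1.

**ASSUMPTION 3.1.** There are $\eta\in(0,1/4]$ and an integer $r\ge2$ such that:

(i) $X_k\le X_{\mathcal P(k)}$ for every $k$, and the *share* $w_k=\mathbb P(X_k=1\mid X_{\mathcal P(k)}=1)$ lies in $[\eta,1-\eta]$;

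(ii) $\sum_{k\in\mathcal C(j)}w_k^r\le1-\eta$ for every $j$;

(iii) $2\eta\le\mathbb P(Y=1)\le1-2\eta$.

This assumption holds throughout. Given (i), part (ii) holds with $r=2$ when siblings are disjoint, and with some $r$ whenever the number of children is bounded. Conversely, it implies $|\mathcal C(j)|\le\eta^{-r}$.

Fix $t>0$. Feature $j$ *passes* if its count $m_j=\sum_iX_{ij}$ is at least $r$ and
$$\widehat{\operatorname{dcorr}}(X_j,Y)\ge t/\sqrt n .$$
The correlation is taken to be zero if either column is constant. The output $\widehat{\mathcal A}$ of DDC consists of the features that pass together with all their ancestors. The minimum count is our only change to the algorithm. It ensures that an infinite hierarchy supplies finitely many usable columns.

A feature $o$ is *flat* if $\mathbb P(Y=1\mid X_k=1)=\mathbb P(Y=1\mid X_o=1)$ for all $k\in\mathcal D(o)$. It is *null* if it is also independent of $Y$. Its *branch* is $\mathcal T=\{o\}\cup\mathcal D(o)$.

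Let $\mathcal S\subseteq\mathcal T$ be the set that DDC selects if $o$ is accepted. Thus $\mathcal S$ contains $o$ and each descendant whose entire path below $o$ passes. Our main object is $N=|\mathcal S|$.

The branch is *self-similar* with pattern $\mathbf w=(w_1,\dots,w_d)$, $d\ge2$, if each of its features has $d$ children with these shares. In that case, define $\kappa>0$ by $\sum_iw_i^\kappa=1$. If the children partition the parent, then $\kappa=1$. If they cover it, possibly with overlap, then $\sum_iw_i\ge1$.

## 4. Methodology

### 4.1. A Gaussian Chain

Define
$$e_i=\frac{Y_i-\bar Y}{\sqrt{\bar Y(1-\bar Y)}},\qquad x_j=m_j^{-1/2}\sum_iX_{ij}e_i,$$
with $x_j=0$ if $m_j=0$. For binary variables, distance correlation equals the absolute Pearson correlation, both in the population and in the sample (Fan et al., 2023, Proposition 4.1). Hence, for nonconstant columns,
$$\sqrt n\,\widehat{\operatorname{dcorr}}(X_j,Y)=|x_j|\big/\sqrt{1-m_j/n}.\tag{1}$$

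For $v\in\mathcal T$, let $w_{(1)},\dots,w_{(k)}$ be the shares on the path from $o$ to $v$, and let $\Pi_v$ be their product. We will compare the scores on this path with the chain
$$G_0=x,\qquad G_j=\sqrt{w_{(j)}}\,G_{j-1}+\sqrt{1-w_{(j)}}\,\xi_j,$$
where the $\xi_j$ are independent standard normal variables. Put
$$g_v(x)=\mathbb P(|G_1|\ge t,\dots,|G_k|\ge t),\qquad H(s,x)=\sum_{v\in\mathcal T:\ \Pi_v\ge s}g_v(x),$$
with $\Pi_o=g_o=1$.

### 4.2. The Critical Threshold

Let $\varphi$ be the standard normal density, $B=\{y:|y|\ge t\}$ and $\alpha=\int_B\varphi$. Inner products and operator norms refer to $L^2(\varphi(y)\,dy)$. Define
$$P_wf(x)=\mathbb Ef(\sqrt w\,x+\sqrt{1-w}\,\xi_1),\qquad A_wf=1_B\,P_w(1_Bf).$$
We use the classical Mehler formula. The operator $P_w$ has a symmetric, strictly positive, square integrable kernel, and
$$P_wh_j=w^{j/2}h_j\tag{2}$$
for the orthonormal Hermite polynomials $h_j$.

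**PROPOSITION 4.1.** *For each pattern $\mathbf w$ and $t\ge0$, there is a unique real $\theta=\theta(t)$ such that*
$$\Big\|\sum_{i=1}^dw_i^\theta A_{w_i}\Big\|=1 .$$
*This operator has an even, nonnegative eigenfunction with eigenvalue 1. The function $\theta$ is continuous and strictly decreasing, from $\theta(0)=\kappa$ to $-\infty$.*

The *critical threshold* $t_c=t_c(\mathbf w)$ is the zero of $\theta$. Equivalently, it solves $\|\sum_iA_{w_i}\|=1$.

For branches without a repeating pattern, we use the two quantities
$$b(w)=\alpha^{-1}\langle1_B,P_w1_B\rangle,\qquad\lambda(w)=\|A_w\|.$$
The first is the Gaussian probability that a child passes, given that its parent, with a standard normal score, has passed. Since $\langle1_B,h_2\rangle=\sqrt2\,t\varphi(t)$, equation (2) gives
$$b(w)\ge\alpha+2w\,t^2\varphi(t)^2/\alpha.\tag{3}$$

### 4.3. Descriptive Example

Suppose that a null category is partitioned into ten subcategories, and take $t=1.96$. With independent tests, a false positive would have $0.5$ passing children on average.

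The second term of (3) is proportional to the share. It therefore adds the same total, $2t^2\varphi(t)^2/\alpha\approx0.525$, however the parent is divided. In the Gaussian chain, each false positive thus has more than one passing child on average. The next section shows that this growth also occurs in the actual algorithm.

## 5. Theoretical Analysis

All proofs appear in the Appendix. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $\eta,r,t$ and, for self-similar branches, on $\mathbf w$.

Fix a flat feature $o$, and write $m=m_o$ and $x=x_o$. Let $\mathcal F$ be generated by the responses and by the columns of $o$ and its ancestors. **Statements conditional on $\mathcal F$ are made on the event $\{m\ge1,\ \eta\le\bar Y\le1-\eta\}$.**

**THEOREM 5.1.** *Under Assumption 3.1, for every flat feature and every $n$,*
$$\mathbb E(N\mid\mathcal F)\asymp H(1/m,x).$$

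An ordinary normal approximation is not enough for this result. The sum may involve polynomially many paths, each with a polynomially small probability, so the relative error must be controlled down to categories with only a few observations. The theorem yields criteria that can be checked one category at a time.

**COROLLARY 5.2.** *In the setting of Theorem 5.1, let $\varepsilon>0$.*

(i) *If $\sum_{k\in\mathcal C(j)}\lambda(w_k)\le1-\varepsilon$ for all $j\in\mathcal T$, then $\mathbb E(N\mid\mathcal F)\le C(1+|x|)^C/\varepsilon$. The condition holds with $\varepsilon=1/2$ once $t$ exceeds a constant depending only on $\eta$ and $r$.*

(ii) *If $\sum_{k\in\mathcal C(j)}b(w_k)\ge1+\varepsilon$ for all $j\in\mathcal T$, then $\mathbb E(N\mid\mathcal F)\ge cm^\delta$, where $\delta=\log(1+\varepsilon)/\log(1/\eta)$.*

(iii) *Suppose that every feature in $\mathcal T$ is covered by its children. Then $\mathbb E(N\mid\mathcal F)\ge cm^c$ for $t\le1$. If every feature has at least ten children, the same holds for $t\le1.96$.*

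For self-similar branches we obtain the order for every $t$. Define
$$\Psi(y)=\begin{cases}1,&t>t_c,\\ \log(2+y),&t=t_c,\\ y^{\theta(t)},&t<t_c.\end{cases}$$

**THEOREM 5.3.** *Under Assumption 3.1, suppose that $o$ is flat and its branch is self-similar. Then*
$$\mathbb E(N\mid\mathcal F)\asymp(1+x^2)^\kappa\,\Psi\Big(\frac m{1+x^2}\Big).\tag{4}$$
*If $t<t_c$ and siblings are disjoint, then also*
$$\mathbb P\big(N\ge c\,\mathbb E(N\mid\mathcal F)\ \big|\ \mathcal F\big)\ge c .$$

The first factor in (4) counts the descendants that pass because they inherit the score of $o$. The second measures the further growth caused by noise. The last statement shows that, for disjoint siblings, polynomial growth occurs with probability bounded away from zero.

To locate $t_c$, define
$$\Lambda(t)=\alpha+\frac{2t^2\varphi(t)^2}{1-\alpha-(t+t^3)\varphi(t)} .$$
This quantity takes the place of $\alpha$ in the rule $d\alpha<1$.

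**THEOREM 5.4.** *Let $\mathbf w$ be a pattern with $d$ children, and put $s_j=\sum_iw_i^j$.*

(i) *If $s_1\ge1$ and $d\Lambda(t)\ge1$, then $t<t_c$.*

(ii) *If $s_1\le1$ and $\frac{d-s_2}{1-s_2}\Lambda(t)<1$, then $t>t_c$.*

(iii) *Let $t_*=t_c(\frac12,\frac12)$. Then $1.45<t_*<1.63$, and every other pattern with $s_1\ge1$ has $t_c>t_*$.*

*In particular, for a partition into $d$ equal parts,*
$$\frac1{d+1}\le\Lambda(t_c)<\frac1d .$$

Finally, we return to the whole hierarchy. Let $\mathcal A=\{j:\operatorname{dcorr}(X_j,Y)>0\}$, and call $j\notin\mathcal A$ a *boundary feature* if it is in the top layer or has its parent in $\mathcal A$. We impose a marginal version of the strong extinction property of Fan et al. (2023).

**COROLLARY 5.5.** *Under Assumption 3.1, suppose that $\mathcal A$ is finite and every feature outside $\mathcal A$ is null.*

(i) *If $\operatorname{dcorr}(X_j,Y)\ge\rho$ on $\mathcal A$, then $\mathbb P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-C|\mathcal A|e^{-cn\rho^2}$.*

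(ii) *Suppose that all boundary branches are self-similar with a common pattern and $t>t_c$. Then $\mathbb E|\widehat{\mathcal A}\setminus\mathcal A|\le C(1+|\mathcal A|)$ for every $n$. The same bound holds, with $C/\varepsilon$ in place of $C$, if they all satisfy the condition of Corollary 5.2(i).*

(iii) *Fix a distribution with at least one boundary feature, whose boundary branches are self-similar with a common pattern. As $n\to\infty$,*
$$\mathbb E|\widehat{\mathcal A}\setminus\mathcal A|\asymp\Psi(n).$$
*If $t<t_c$ and siblings are disjoint, then $\liminf_n\mathbb P(|\widehat{\mathcal A}\setminus\mathcal A|\ge cn^{\theta(t)})>0$. In this part, constants may depend on the distribution.*

Thus, in the setting of (ii), a constant $z$-score threshold gives sure screening once $n\rho^2\gg\log(2+|\mathcal A|)$. The expected numbers of false positives and of examined features are both $O(1+|\mathcal A|)$, with no condition on $p$.

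## 6. Numerical Studies

The values in this section are evaluations of closed-form expressions; no simulation is involved. Table 1 applies Theorem 5.4(i)–(ii) to partitions into $d$ equal parts.

| $t$ | $\alpha$ | $\Lambda(t)$ | $1/\Lambda(t)$ | Bounded for | Polynomial for |
|---|---|---|---|---|---|
| 1.45 | 0.147 | 0.509 | 1.96 | none | $d\ge2$ |
| 1.63 | 0.103 | 0.325 | 3.07 | $d=2$ | $d\ge4$ |
| 1.96 | 0.050 | 0.116 | 8.59 | $d\le7$ | $d\ge9$ |
| 2.576 | 0.010 | 0.0139 | 71.8 | $d\le70$ | $d\ge72$ |

TABLE 1. *Growth in $n$ of the expected number of false positives in a null branch.*

At $t=1.96$, the table leaves only $d=8$ undecided. Appendix A.5 shows that this case is bounded, so the transition occurs exactly between eight and nine subcategories.

## 7. Conclusion

On nested data, the false positives of DDC reproduce faster than their marginal probabilities suggest. We have determined the resulting number of selections in a flat branch up to constants. For self-similar branches, we have also found the exact threshold above which this number stays bounded.

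Growth in $n$ requires a hierarchy that continues to subdivide as the sample grows. For a hierarchy of limited depth, Theorem 5.1 still applies, but its sum stops at the last layer.

One question remains open. We have shown that $t_*$ is the smallest critical value among covering patterns that repeat. For covering hierarchies whose pattern varies between categories, we have proved only that every $t\le1$ fails, and we do not know whether 1 can be replaced by $t_*$.

## APPENDIX A: TECHNICAL PROOFS

### A.1. Proof of Proposition 4.1

Let $T_{s,t}=\sum_iw_i^sA_{w_i}$. This operator is compact and positive semidefinite, and its kernel is strictly positive on $B\times B$. Replacing $f$ by $|f|$ cannot decrease its quadratic form. It therefore has a nonnegative top eigenfunction, and any such eigenfunction is strictly positive on $B$. Adding its reflection makes it even.

Evaluating the quadratic form on nonnegative functions gives, for $h>0$,
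$$\eta^h\|T_{s,t}\|\le\|T_{s+h,t}\|\le(1-\eta)^h\|T_{s,t}\|.$$
Hence $\theta(t)$ exists and is unique.

By dominated convergence in Hilbert–Schmidt norm, $\|T_{s,t}\|$ is continuous in $t$ and tends to zero as $t\to\infty$. It is also strictly decreasing. Otherwise, a nonnegative maximizer for a larger threshold would be a top eigenfunction for a smaller one, contradicting strict positivity. Finally, $\|T_{s,0}\|=\sum_iw_i^s$ by (2). The claims follow. □

### A.2. Proof of Theorem 5.1

We first show that the Gaussian probabilities vary slowly with the starting point, whatever the length of the path.

**LEMMA A.1.** *Let $u(x)=\mathbb P(|G_1|\ge t,\dots,|G_k|\ge t)$, for any $k\ge0$ and any shares in $[\eta,1-\eta]$. Then $u$ is positive, even and nondecreasing in $|x|$. There are constants $C_1,R$, depending only on $\eta,t$, such that*
$$u(y)\le u(x)\max\Big\{1,\frac{1+|y|}{1+|x|}\Big\}^{C_1}\quad\text{for all }x,y,\tag{5}$$
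*and such that $u(x)\ge1/2$ whenever $w_{(1)}\cdots w_{(k)}x^2\ge R^2$.*

**Proof:** Both $P_w$ and multiplication by $1_B$ preserve the class of nonnegative even functions that are nondecreasing in $|x|$. This gives the first assertions. Also, $u$ is smooth, being a constant or a Gaussian convolution.

Let $x\ge0$, $\Pi_j=w_{(1)}\cdots w_{(j)}$, $a_j=\sqrt{\Pi_j}\,x$ and $E_j=\{|G_i|\ge t,\ 1\le i\le j\}$. For $j\ge1$, the variable $G_j$ is normal with mean $a_j$ and variance in $[\eta,1]$. The $a_i$ grow geometrically as $i$ decreases. We may therefore choose $R>t$ so that $a_j\ge R$ implies
$$\mathbb P(E_j^c)\le\sum_{i\le j}e^{-(a_i-t)^2/2}\le1/2 .$$
This proves the last assertion.

For $h>0$, we claim that
$$\mathbb P\big(E_{j-1},\ t-\sqrt{\Pi_j}\,h\le|G_j|<t\big)\le\frac{C\sqrt{\Pi_j}\,h}{1+a_j^2}\,\mathbb P(E_j).\tag{6}$$
If $a_j\le R$, this holds because the conditional density of $G_j$ is bounded and $\mathbb P(E_j)\ge\mathbb P(\sqrt\eta\,|\xi_1|\ge t)\,\mathbb P(E_{j-1})$. If $a_j>R$, it holds because $\mathbb P(E_j)\ge1/2$ and the density of $G_j$ on $[-t,t]$ is at most $Ce^{-(a_j-t)^2/2}$.

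Let $u_j(y)$ be the probability of remaining in $B$ at steps $j+1,\dots,k$, given $G_j=y$. By monotonicity, $\mathbb P(E_j)u_j(t)\le u(x)$.

Now run the chain from $x+h$ with the same innovations, so that its value at step $j$ is $G_j+\sqrt{\Pi_j}\,h$. Suppose it stays in $B$ while the original chain first leaves $B$ at step $j$. Then the event in (6) occurs, and the shifted chain has absolute value at most $t+h$ at that step. Therefore
$$u(x+h)-u(x)\le Ch\sum_j\frac{\sqrt{\Pi_j}}{1+a_j^2}\,\mathbb P(E_j)\,u_j(t+h).$$
Both $\sum_j\sqrt{\Pi_j}$ and $\sum_ja_j/(1+a_j^2)$ are bounded by geometric series. Letting $h\downarrow0$ gives $u'(x)\le C_1u(x)/(1+x)$, and integration gives (5). □

Next, we compare one step of the data with one step of the chain. On the event under consideration,
$$|e_i|\le\eta^{-1/2},\qquad e_i^2=1+\nu e_i,\tag{7}$$
where $\nu$ is the sum of the two possible values of $e_i$, so that $|\nu|\le\eta^{-1/2}$.

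**LEMMA A.2.** *Let $e_1,\dots,e_m$ satisfy (7), and put $x=m^{-1/2}\sum_ie_i$. Retain each term independently with probability $w\in[\eta,1-\eta]$. Let $m'$ and $x'$ be the count and score of the retained terms, and define*
$$\Gamma=\{|m'/(wm)-1|\le m^{-1/8}\}.$$
*Let $u$ be as in Lemma A.1, and put $U=P_w(1_Bu)$. Suppose that $\delta\in[0,1]$ and that the event $Q$ satisfies*
$$\{m'\ge r,\ |x'|\ge t\}\subseteq Q\subseteq\{|x'|\ge t(1-\delta)\}.$$
*Then there is a constant $C_2$ such that, for $m\ge C_2$,*
$$\big|\mathbb E[u(x');Q\cap\Gamma]-U(x)\big|\le C_2(m^{-1/8}+\delta)U(x),\qquad\mathbb E[u(x');\Gamma^c]\le C_2U(x)/m .$$

**Proof:** Put $\epsilon=m^{-1/8}$ and $G=\sqrt w\,x+\sqrt{1-w}\,\xi_1$. Rescale $u$ so that $u(x)=1$. With probability at least $c$ we have $|G|\ge t+\sqrt w|x|$, so (5) gives $U(x)\ge c$. It is thus enough to bound the absolute errors. By (5), we also have
$$u(y)\le(1+|y|)^{C_1},\qquad u(\sqrt w\,x+y)\le(2+|y|)^{C_1}.\tag{8}$$

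Let $I_i$ be the retention indicators, and write
$$\tilde x=(wm)^{-1/2}\sum_iI_ie_i=\sqrt w\,x+V,\qquad V=(wm)^{-1/2}\sum_i(I_i-w)e_i .$$
Hoeffding's inequality gives $\mathbb P(|V|>y)\le2e^{-cy^2}$ and $\mathbb P(\Gamma^c)\le2e^{-cm^{3/4}}$. Since $|x'|,|\tilde x|\le C\sqrt m$, the contributions of $\Gamma^c$ to $\mathbb Eu(x')$ and $\mathbb Eu(\tilde x)$ are $O(1/m)$. This proves the second claim.

On $\Gamma$, for large $m$, we have $m'\ge r$ and $x'=\tilde x(1+O(\epsilon))$. By (5), $u(x')=u(\tilde x)(1+O(\epsilon))$. Define
$$J(\tau)=\mathbb E[u(\tilde x);|\tilde x|\ge\tau],\qquad J_0(\tau)=\mathbb E[u(G);|G|\ge\tau].$$
By (8), $u(\tilde x)$ and $u(G)$ have bounded second moments. Hence, up to an error $O(\epsilon)$, the quantity $\mathbb E[u(x');Q\cap\Gamma]$ lies between the two values $J(t\pm C(\epsilon+\delta))$.

For bounded $\tau$, we have $J_0(\tau)=U(x)+O(|\tau-t|)$, by (8) and the bounded density of $G$. It remains to show that $J(\tau)-J_0(\tau)=O(\epsilon)$ for such $\tau$.

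Suppose first that $|x|\le m^{1/4}$. By (7),
$$\operatorname{var}V=(1-w)(1+\nu x/\sqrt m)=(1-w)(1+O(\epsilon^2)).$$
The third absolute moments of the summands of $V$ add up to $O(m^{-1/2})$. By the Berry–Esseen theorem, the distribution functions of $\tilde x$ and $G$ therefore differ by $O(\epsilon^2)$.

For $z>0$, the set $\{y:u(y)1\{|y|\ge\tau\}>z\}$ is the complement of an interval. Its probabilities under the two laws differ by $O(\epsilon^2)$, and each is $O(z^{-2})$ by Markov's inequality. Consequently,
$$|J(\tau)-J_0(\tau)|\le C\int_0^\infty\min(\epsilon^2,z^{-2})\,dz=2C\epsilon .$$

Suppose next that $|x|>m^{1/4}$. Outside an event of probability at most $Ce^{-cm^{1/4}}$, both $|V|$ and $|\xi_1|$ are at most $m^{1/8}$. Then $\tilde x$ and $G$ equal $\sqrt w\,x(1+O(\epsilon))$, and exceed $\tau$ in absolute value for large $m$. By (5) and the Cauchy–Schwarz inequality, both $J(\tau)$ and $J_0(\tau)$ equal $u(\sqrt w\,x)+O(\epsilon)$. □

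**Proof of Theorem 5.1:** All probabilities are conditional on $\mathcal F$.

A feature $v$ with $\Pi_v\ge s/2$ is either equal to, or a bounded number of generations below, a feature $a$ with $\Pi_a\ge s$. Since $g_v\le g_a$ and the number of children is bounded,
$$H(s/2,x)\le C_3H(s,x),\qquad0<s\le1.\tag{9}$$

Fix a path $o=v_0,\dots,v_k=v$, and write $m_j,x_j$ for its counts and scores. Put $\mu_v=m\Pi_v$ and $\mu_j=\mu_{v_j}$. Let $u_j$ be as in the proof of Lemma A.1, so that
$$u_0=g_v,\qquad u_k=1,\qquad u_j=P_{w_{(j+1)}}(1_Bu_{j+1}).$$

By flatness and Bayes' rule, an observation in $v_j$ belongs to $v_{j+1}$ with probability $w_{(j+1)}$, whatever its response. By nesting, its values at earlier features of the path give no further information. Each step is therefore the thinning of Lemma A.2. By (1), the event that $v_{j+1}$ passes is an admissible $Q$ with $\delta=m_j/n$.

*Upper bound.* Choose $S>0$ with $2^S\ge2C_3$. For constants $K$ and $m_0\ge\max(r,C_2)$ to be chosen, define
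$$\zeta(y)=\exp\{K(y/n-y^{-1/8})\},\qquad1\le y\le n .$$
This function is increasing and takes values in $[e^{-K},e^K]$. For $s\in\{0,S\}$, let
$$M_j=(m_j/\mu_j)^s\,\zeta(m_j)\,u_j(x_j)$$
if $v_1,\dots,v_j$ pass and $m_j\ge m_0$, and let $M_j=0$ otherwise. We claim that $M_j$ is a supermartingale.

Counts do not increase along the path, so $M_j=0$ implies $M_{j+1}=0$. If $M_j>0$, put $\epsilon=m_j^{-1/8}+m_j/n$. On $\Gamma$, for large $m_0$, we have $m_{j+1}\le(1-\eta/2)m_j$. Hence $\zeta(m_{j+1})\le e^{-c_0K\epsilon}\zeta(m_j)$, where $c_0>0$ depends only on $\eta$.

The factor $(m_j/\mu_j)^s$ is multiplied by at most $e^{S\epsilon}$ on $\Gamma$, and by at most $\eta^{-S}$ in any case. Lemma A.2 now gives
$$\mathbb E(M_{j+1}\mid\text{columns }v_1,\dots,v_j)\le M_j\big\{e^{(S+C_2-c_0K)\epsilon}+C_2\eta^{-S}/m_j\big\}.$$
Take $K=(S+C_2+1)/c_0$. The expression in braces is then at most $\exp(-m_j^{-1/8})+C/m_j$, which is at most 1 if $m_0$ is large. This proves the claim.

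Let $\mathcal S_0$ consist of the members of $\mathcal S$ with count at least $m_0$. Applying $\mathbb EM_k\le M_0$ for both values of $s$ yields
$$\mathbb P(v\in\mathcal S_0)\le C\,g_v(x)\min(1,\mu_v)^S.\tag{10}$$
By (9) and the choice of $S$,
$$\mathbb E|\mathcal S_0|\le CH(1/m,x)+C\sum_{i\ge0}2^{-iS}H(2^{-i-1}/m,x)\le CH(1/m,x).$$

Each $v\in\mathcal S\setminus\mathcal S_0$ has a first feature $a$ on its path with count below $m_0$. This feature is $o$ or a child of a member of $\mathcal S_0$. Given the path to $a$, the probability that $m_v\ge r$ is at most $m_0^r(\Pi_v/\Pi_a)^r$. Assumption 3.1(ii) gives
$$\sum_{v\in\{a\}\cup\mathcal D(a)}(\Pi_v/\Pi_a)^r\le1/\eta.\tag{11}$$
Thus $\mathbb E|\mathcal S\setminus\mathcal S_0|\le C(1+\mathbb E|\mathcal S_0|)$. Since $H\ge1$, the upper bound follows.

*Lower bound.* Let $m_*\ge2m_0$ be a large constant. If $m<m_*$, then $N\ge1\ge cH(1/m,x)$ by (9). Otherwise, let $\mathcal S'$ consist of the features $v$ with $\mu_v\ge m_*$ for which $\Gamma$ and $|x_j|\ge t$ hold at each step $1\le j\le k$ of the path.

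If $\mu_v\ge m_*$, then $\sum_{j<k}(\mu_j/2)^{-1/8}\le Cm_*^{-1/8}$. For large $m_*$, induction shows that $m_j/\mu_j\in[1/2,2]$ as long as the events $\Gamma$ hold. In particular, $\mathcal S'\subseteq\mathcal S_0$. Applying Lemma A.2 at each step with $\delta=0$ gives
$$\mathbb P(v\in\mathcal S')\ge g_v(x)\prod_{j<k}\big(1-C_2(\mu_j/2)^{-1/8}\big)\ge g_v(x)/2 .$$
Summing and using (9), we obtain
$$\mathbb EN\ge\mathbb E|\mathcal S'|\ge\tfrac12H(m_*/m,x)\ge cH(1/m,x),\tag{12}$$
which completes the proof. □

### A.3. Proof of Corollary 5.2

By Lemma A.1,
$$g_v(0)\le g_v(x)\le(1+|x|)^{C_1}g_v(0).\tag{13}$$
Therefore, for each fixed nonnegative, nonzero $f\in L^2$,
$$\langle f,g_v\rangle\asymp g_v(0)\quad\text{uniformly in }v.\tag{14}$$

We claim that
$$\alpha\prod_jb(w_{(j)})\le\langle1_B,g_v\rangle\le\alpha\prod_j\lambda(w_{(j)}).$$
The upper bound follows from $\langle1_B,g_v\rangle=\langle1_B,A_{w_{(1)}}\cdots A_{w_{(k)}}1_B\rangle$. For the lower bound, let $u$ be as in Lemma A.1. Both $u$ and $P_w1_B$ are nondecreasing in $|y|$, so their covariance under the normal law conditioned on $B$ is nonnegative. Thus
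$$\langle1_B,P_w(1_Bu)\rangle=\langle P_w1_B,1_Bu\rangle\ge b(w)\langle1_B,u\rangle,$$
and the claim follows by iteration.

In (i), the sum of $g_v(0)$ over generation $k$ is therefore at most $C(1-\varepsilon)^k$. Sum over $k$, and apply (13) and Theorem 5.1. For the last assertion of (i), equation (2) gives $\lambda(w)\le\lambda(1-\eta)$, and this tends to zero as $t\to\infty$.

In (ii), the same sum is at least $c(1+\varepsilon)^k$. Take $k=\lfloor\log m/\log(1/\eta)\rfloor$, so that all features of generation $k$ have $\Pi_v\ge1/m$.

For (iii), consider a feature covered by at least $d$ children. By (3), the sum in (ii) is at least $d\alpha+2t^2\varphi(t)^2/\alpha$. This exceeds $1.003$ for $(d,t)=(2,1)$, and exceeds $1.02$ for $(d,t)=(10,1.96)$. A covered feature has at least two children, and lowering $t$ can only increase $N$. □

### A.4. Proof of Theorem 5.3

Write $\theta=\theta(t)<\kappa$ and $\chi=1+x^2$. For $0<\sigma\le1$, define
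$$L(\sigma)=\{v\in\mathcal D(o):\Pi_v<\sigma\le\Pi_{\mathcal P(v)}\},\qquad W(\sigma,x)=\sum_{v\in L(\sigma)}g_v(x).$$
The finite set $L(\sigma)$ meets each infinite path from $o$ exactly once, and its members satisfy $\eta\sigma\le\Pi_v<\sigma$. Since $\sum_{v\in L(\sigma)}\Pi_v^\kappa=1$, we have $|L(\sigma)|\asymp\sigma^{-\kappa}$. We first prove that
$$W(\sigma,x)\asymp\sigma^{-\kappa}\min(1,\sigma\chi)^{\kappa-\theta}.\tag{15}$$

Let $f$ be the unit eigenfunction from Proposition 4.1. Put $A_v=A_{w_{(1)}}\cdots A_{w_{(k)}}$ and $z_v=\langle1_B,A_vf\rangle$. Let $v^*$ be the path with the same shares in reverse order. By self-adjointness and (14),
$$z_v=\langle f,g_{v^*}\rangle\asymp\langle1_B,g_{v^*}\rangle=\langle1_B,g_v\rangle\asymp g_v(0).$$
The eigenvalue equation says that $\Pi_v^\theta z_v$ equals the sum of the same quantity over the children of $v$. Hence $\sum_{v\in L(\sigma)}\Pi_v^\theta z_v=z_o$, and $W(\sigma,0)\asymp\sigma^{-\theta}$. By (13), this proves (15) for $x^2\le R^2/\eta$.

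For larger $|x|$, put $\sigma_0=R^2/(\eta x^2)<1$, so that $\sigma_0\asymp1/\chi$. If $\sigma\ge\sigma_0$, then $g_v(x)\ge1/2$ on $L(\sigma)$ by Lemma A.1. If $\eta\sigma_0\le\sigma<\sigma_0$, only boundedly many further steps are involved, so $g_v(x)\ge c$. Thus (15) holds in both cases.

If $\sigma<\eta\sigma_0$, the paths to $L(\sigma)$ are exactly the concatenations $av'$ with $a\in L(\sigma_0)$ and $v'\in L(\sigma/\Pi_a)$. The chain stays in $B$ up to $a$ with probability at least $1/2$. Its value at $a$ is normal with bounded mean and variance. By the Markov property and (13), $g_{av'}(x)\asymp g_{v'}(0)$. Therefore $W(\sigma,x)\asymp\sigma_0^{-\kappa}(\sigma/\sigma_0)^{-\theta}$, which proves (15).

Each $v\ne o$ belongs to $L(\sigma)$ for an interval of values of $\log\sigma$ whose length is bounded above and below. Together with (9), this gives
$$H(1/m,x)\asymp1+\int_{1/m}^1W(\sigma,x)\,\frac{d\sigma}\sigma .$$
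If $m\ge\chi$, then by (15) the right side is of order
$$\chi^\kappa\Big(1+\int_{\chi/m}^1y^{-\theta-1}\,dy\Big)\asymp\chi^\kappa\,\Psi(m/\chi).$$
If $m<\chi$, then $m\asymp\chi$ because $x^2\le m/\eta$, and the right side is of order $\chi^\kappa$. Theorem 5.1 now gives (4).

It remains to prove the probability bound. Assume that $\theta>0$ and siblings are disjoint, and condition on $\mathcal F$. The case $m<m_*$ is trivial. Otherwise, by (12) and the Paley–Zygmund inequality, it suffices to show that
$$\mathbb E|\mathcal S'|^2\le Cm^{2\theta}\chi^{2(\kappa-\theta)}.\tag{16}$$

Every $v\in\mathcal T$ is flat. By (4), the conditional mean of the count $N$ started at $v$ is at most $C\bar N_v$, where
$$\bar N_v=m_v^\theta(1+x_v^2)^{\kappa-\theta}.$$
Group the pairs of members of $\mathcal S'$ by their last common ancestor $a$. Given also the columns on the path to $a$ and those of its children, the branches of distinct children use disjoint observations and are independent. It follows that
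$$\mathbb E|\mathcal S'|^2\le C\sum_a\mathbb E\Big[\Big(1+\sum_{k\in\mathcal C(a)\cap\mathcal S'}\bar N_k\Big)^2;\ a\in\mathcal S'\Big]\le C\sum_v\mathbb E[\bar N_v^2;\ v\in\mathcal S'].$$

If $v\in\mathcal S'$, then $m_v\asymp\mu_v$ and $|x_v|\le\sqrt2(\sqrt{\Pi_v}|x|+|V_v|)$, where
$$V_v=\mu_v^{-1/2}\sum_{i:X_{io}=1}(X_{iv}-\Pi_v)e_i .$$
For $\mu_v\ge1$, the summands are independent, centered and bounded, with bounded total variance. By Bernstein's inequality, every moment of $V_v$ is bounded uniformly in $v$.

Choose $q>1$ with $(\kappa-\theta)/q\le\theta/2$. Hölder's inequality and (10) give
$$\mathbb E[\bar N_v^2;\ v\in\mathcal S']\le C(m\Pi_v)^{2\theta}(1+\Pi_v\chi)^{2(\kappa-\theta)}g_v(x)^{1-1/q}.$$
Another application of Hölder's inequality, together with (15), gives
$$\sum_{v\in L(\sigma)}g_v(x)^{1-1/q}\le C\sigma^{-\kappa}\min(1,\sigma\chi)^{(\kappa-\theta)(1-1/q)}.$$
The contribution of $L(\sigma)$ is thus at most $Cm^{2\theta}\chi^{2(\kappa-\theta)}\sigma^\kappa$ when $\sigma\chi\ge1$, and at most $Cm^{2\theta}\chi^{2(\kappa-\theta)}\sigma^{\theta/2}$ when $\sigma\chi<1$. Integrating against $d\sigma/\sigma$ over $(0,1]$ and adding the term $v=o$ proves (16). □

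### A.5. Proof of Theorem 5.4

Let $T=\sum_iA_{w_i}$. By Appendix A.1, $\|T\|$ is the maximum of $\langle f,Tf\rangle$ over even unit vectors $f$ supported on $B$. For such $f$, equation (2) gives
$$\langle f,Tf\rangle=\sum_{j\ge0}s_ja_j,\qquad a_j=\langle f,h_{2j}\rangle^2,\qquad\sum_ja_j=1,\tag{17}$$
where $s_0=d$. Infinitely many $a_j$ are positive, because a nonzero polynomial cannot vanish on $(-t,t)$.

The Gram matrix of $1_Bh_0$ and $1_Bh_2$ has entries $\alpha$, $\sqrt2\,t\varphi(t)$ and $\alpha+(t+t^3)\varphi(t)$. Hence, for $\beta>0$, the maximum of $\beta a_0+a_1$ is below 1 exactly when
$$\begin{pmatrix}1/\beta-\alpha&-\sqrt2\,t\varphi(t)\\-\sqrt2\,t\varphi(t)&1-\alpha-(t+t^3)\varphi(t)\end{pmatrix}$$
is positive definite. The last entry equals $\|1_{B^c}h_2\|^2>0$, so this condition is equivalent to $\beta\Lambda(t)<1$.

(i) If $s_1\ge1$, then (17) is strictly greater than $da_0+a_1$. When $d\Lambda(t)\ge1$, the latter attains a value of at least 1. Thus $\|T\|>1$.

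(ii) If $s_1\le1$, then $s_j\le s_2<1$ for $j\ge2$, and (17) is at most
$$s_2+(1-s_2)\Big(\frac{d-s_2}{1-s_2}\,a_0+a_1\Big).$$
The stated condition gives $\|T\|<1$. For equal parts, $(d-s_2)/(1-s_2)=d+1$, which also proves the last display of the theorem.

(iii) The numerical bounds follow from $\Lambda(1.45)>1/2$ and $\Lambda(1.63)<1/3$.

Now take $t=t_*$, and let $f$ be the even unit top eigenfunction for the pattern $(\frac12,\frac12)$. The function $F(w)=\sum_ja_jw^j$ is increasing and strictly convex, with $F(\frac12)=\frac12$ and $F(1)=1$. Its slope $\ell=F'(\frac12)$ therefore lies in $(0,1)$. For any pattern with $s_1\ge1$,
$$\|T\|\ge\sum_iF(w_i)\ge\frac d2+\ell\Big(s_1-\frac d2\Big)\ge1+(1-\ell)\Big(\frac d2-1\Big)\ge1 .$$
The second inequality is strict unless all shares equal $\frac12$, and the last is strict unless $d=2$. Hence every other such pattern has $t_c>t_*$. □

*The case $d=8$, $t=1.96$.* Here $s_j=8^{1-j}$, so (17) is at most
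$$\tfrac1{64}+\tfrac{63}{64}\big(\tfrac{73}9a_0+a_1+\tfrac19a_2\big).$$
As above, it suffices to show that $\operatorname{diag}(9/73,1,9)$ minus the Gram matrix of $1_Bh_0,1_Bh_2,1_Bh_4$ is positive definite. Integration by parts gives
$$\langle1_B,h_4\rangle=\frac{2(t^3-3t)\varphi(t)}{\sqrt{24}},\qquad\langle1_Bh_2,h_4\rangle=\frac{2(t^5-2t^3+3t)\varphi(t)}{\sqrt{48}}.$$
Replacing $\|1_Bh_4\|^2$ by its upper bound 1, we obtain, to four decimals,
$$\begin{pmatrix}0.0733&-0.1620&-0.0394\\-0.1620&0.3954&-0.3331\\-0.0394&-0.3331&8\end{pmatrix}.$$
Allowing for rounding, its leading minors exceed $0.07$, $0.002$ and $0.008$. Hence $\|T\|<1$ and $t_c<1.96$.

### A.6. Proof of Corollary 5.5

(i) Let $j\in\mathcal A$, $\pi=\mathbb P(X_j=1)\le1-\eta$ and $\Delta=|\mathbb P(Y=1\mid X_j=1)-\mathbb P(Y=1)|$. Then
$$\rho^2\le\frac{\pi\Delta^2}{(1-\pi)\operatorname{var}Y}\le C\pi\Delta^2 .$$
By the Chernoff and Hoeffding bounds, the following hold outside an event of probability at most $Ce^{-cn\pi\Delta^2}$: the count satisfies $m_j\ge n\pi/2$, and the sample response rates within $j$ and overall are each within $\Delta/4$ of their population values.

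In that case $|x_j|\ge\Delta\sqrt{n\pi/2}$. By (1), $j$ passes once $n\rho^2$ exceeds a constant. For smaller $n\rho^2$, the claim is trivial after enlarging $C$. Since $\mathcal A$ contains the ancestors of its members, a union bound completes the proof.

(ii) There are at most $\eta^{-r}(1+|\mathcal A|)$ boundary features, and their branches contain all false positives. Let $o$ be one of them.

Given the responses and $m$, the observations in $o$ form a uniformly random subset of size $m$. The $e_i$ sum to zero, and are bounded when $\eta\le\bar Y\le1-\eta$. On this event, Hoeffding's (1963) inequality for sampling without replacement gives $\mathbb P(|x|>y)\le2e^{-cy^2}$. All moments of $x$ are therefore bounded.

The complementary event has probability at most $2e^{-2\eta^2n}$. On it, $\mathbb E(N\mid\mathcal F)\le1+n^r/\eta$ by (11), so its contribution is bounded. Averaging (4), each self-similar boundary branch contributes at most $C\Psi(n)$. Averaging Corollary 5.2(i) gives the other assertion.

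(iii) The upper bound was just proved. For the lower bound, fix a boundary feature $o$. With probability tending to one, its ancestors pass, $m\ge cn$, and $\eta\le\bar Y\le1-\eta$. Since $X_o$ and $Y$ are independent, the central limit theorem shows that $o$ passes with probability tending to $\alpha>0$.

The intersection of these events belongs to $\mathcal F$. On it, $|\widehat{\mathcal A}\setminus\mathcal A|\ge N$ and $\chi^\kappa\Psi(m/\chi)\ge c\Psi(n)$. Both lower bounds now follow from Theorem 5.3. □
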